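# Multifold second-order conic systems have solutions of doubly logarithmic arithmetic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a product of second-order cones, and let $\mathscr C(A)$ be the Cheung–Cucker–Peña condition number of the system $Ay\in K$. The usual complexity bounds for this system are polynomial in the dimension and linear in $\log\mathscr C(A)$. We prove that every well-posed system, or its alternative, has a strict solution that a straight-line program, depending on $A$, computes from the data in a number of exact arithmetic operations polynomial in the dimension and linear in $\log\log\mathscr C(A)$. This dependence on the condition number is optimal. We also give an algorithm that finds a solution in a number of operations polynomial in the dimension and in $\log\log\mathscr C(A)$, using a Boolean oracle from the polynomial hierarchy to select weights for the blocks. As a consequence, exact second-order cone feasibility with integer data lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and it lies in NP if and only if PosSLP does.

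**Key words.** condition numbers, conic systems, second-order cone programming, straight-line programs

**AMS subject classifications.** Primary, 90C25; Secondary, 90C60, 68Q15

## 1. Introduction.

### 1.1. Condition and the cost of a solution.

For $k\ge2$ let $\mathcal Q^k=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{k-1}:x_0\ge\|\bar x\|\}$. Let $K=\mathcal Q^{n_1}\times\dots\times\mathcal Q^{n_r}\subseteq\mathbb R^n$, and let $A\in\mathbb R^{n\times m}$ have nonzero blocks $A_j\in\mathbb R^{n_j\times m}$. At most one of the systems

$$Ay\in\operatorname{int}K\tag{1.1}$$

and

$$A^{\mathsf T}x=0,\qquad x\in\operatorname{int}K\tag{1.2}$$

is solvable. A solution of either will be called a *solution for $A$*. Linear inequalities are included, as blocks in $\mathcal Q^2$ with zero second row.

Put $\lambda_{\min}(x_0,\bar x)=x_0-\|\bar x\|$. Cheung, Cucker, and Peña [4] defined

$$\overline v_A=\max_{\|y\|=1}\ \min_{j}\frac{\lambda_{\min}(A_jy)}{\|A_j\|},\qquad \mathscr C(A)=\frac1{|\overline v_A|}\ge1 .$$

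Here $\|A_j\|$ is the operator norm from the Euclidean norm to the norm $|x_0|+\|\bar x\|$. All other norms in this paper are Euclidean unless marked otherwise. The matrix $A$ is *well-posed* if $\overline v_A\neq0$. It is shown in [4] that $\mathscr C(A)$ is the inverse of a blockwise relative distance to ill-posedness, and that it is at most Renegar's condition number. One motivation given there is that complexity estimates which ignore the product structure of $K$ are too conservative. We ask how far that structure can reduce them.

Interior-point and ellipsoid methods use a number of operations polynomial in the dimension and linear in the logarithm of a condition number [6, 8, 16]. A doubly logarithmic dependence on the accuracy is known for quadratic minimization over one ball [23]. It is also known for general semialgebraic problems, at the price of a factor exponential in the dimension [15]. We know of no earlier bound for general products of second-order cones that is both polynomial in the dimension and sublogarithmic in the condition number.

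The difference matters for exact computation. For integer data, $\log\mathscr C(A)$ can be exponential in the input size, whereas $\log\log\mathscr C(A)$ is polynomial. Khachiyan's system $y_1\ge2$, $y_{i+1}\ge y_i^2$ shows that solutions can need exponentially many digits; see [13] for a study of this phenomenon and of the problem of representing such solutions. Whether exact semidefinite feasibility is in NP remains open [14, 19], and we know of no answer for second-order cones either. Exact duality [9, 14] reduces both problems and their complements to the existential theory of the reals, which was recently placed in the counting hierarchy [12]. In the other direction, Tarasov and Vyalyi [20] reduced to semidefinite feasibility the problem PosSLP [1]: decide whether the integer computed from $1$ by a given sequence of additions, subtractions, and multiplications is positive.

### 1.2. Statement of the main results.

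A *straight-line program on $A$* is a sequence of operations $+,-,\times,\div$ applied to the entries of $A$, the constant $1$, and earlier results, with no division by zero. Its *length* is the number of operations. Logarithms are to base $2$, and all implied constants are absolute. Write

$$N=n+m,\qquad \ell(A)=\log\log(\mathscr C(A)+4).$$

THEOREM 1.1. (i) *For every well-posed $A$ there is a straight-line program on $A$, of length $O(N^5\ell(A))$, that computes a solution for $A$.*

(ii) *There are well-posed matrices with $r=m=2$, $n=6$, and $\mathscr C(A)$ arbitrarily large, for which every program computing a solution has length $\Omega(\ell(A))$.*

The program in (i) depends on $A$. The next result shows that a solution can also be found, without prior knowledge, using few operations on real numbers.

THEOREM 1.2. *There is a deterministic algorithm that, given a well-posed $A$, computes a solution for $A$ with $O(N^7\ell(A)^4)$ exact arithmetic operations and comparisons on real numbers, together with $(N\ell(A))^{O(1)}$ bit operations and queries to a fixed Boolean oracle in the polynomial hierarchy. It needs no estimate of $\mathscr C(A)$.*

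Boolean computation is free in an algebraic computation tree. Hence the inputs of a given format with $\mathscr C(A)\le\kappa$, where $\kappa\ge4$, are solved by one such tree of depth $O(N^7(\log\log\kappa)^4)$. If $\mathrm P=\mathrm{NP}$, the oracle can be removed. So a proof that no ordinary real number algorithm runs in time $(N\ell(A))^{O(1)}$ would separate P from NP.

Let SOCF be the following problem in the Turing model: given $K$, an integer matrix $F$, and an integer vector $f$, decide whether $f+Fy\in K$ for some real $y$. No boundedness or well-posedness is assumed.

THEOREM 1.3. *SOCF belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. Moreover, SOCF belongs to* NP *if and only if* PosSLP *does.*

Thus comparing integers given by straight-line programs is the only obstacle to short certificates for second-order cone programming.

*Remark* 1.4. We do not know how to remove the oracle from Theorem 1.2, or how to extend the results to semidefinite blocks of order three or more. Theorems 1.1 and 1.2 count exact operations and make no claim about finite precision.

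### 1.3. The role of the weights.

The proofs attach two positive weights to each block. Suitable weights need only be known to a few significant digits, so they are described by $O(r(\log N+\ell(A)))$ bits. Given these weights, we follow a path that is nearly stationary outside $O(n)$ short stretches. Between the stretches, the number of correct digits grows geometrically. With unsuitable weights, the same procedure returns a linear inequality that separates them from the correct ones.

Several ingredients have precedents. Equation (2.3) below is the conic form of the scaling equation of Khachiyan and Kalantari [10]. Our path is a proximal regularization path [17], and its Newton map is related to stabilized sequential quadratic programming [22]. Dividing a path into a few curved parts and long straight parts is an idea of Vavasis and Ye [21] for linear programming. The search for weights uses centerpoints, as in [2]. Boolean oracles were used to guide real computations in [7].

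## 2. Centers, weights, and an example.

In this section we reduce the problem to a scaling equation and describe that equation by a monotone map in $2r$ variables. We then prove Theorem 1.1(ii).

### 2.1. From centers to solutions.

Divide each $A_j$ by the largest absolute value of its entries. This preserves $\mathscr C(A)$ and gives $\|A_j\|\ge1$. Next apply to each block the map $(x_0,x_1,z)\mapsto((x_0+x_1)/2,\,z,\,x_0-x_1)$, whose singular values are at least $1/\sqrt2$. The cone $K$ becomes the self-dual cone

$$\mathcal K=\prod_j\{(a_j,z_j,w_j):a_j,w_j\ge0,\ 2a_jw_j\ge\|z_j\|^2\},$$

and $A$ becomes a matrix $B$ with $\|B\|\le N$. A solution for $B$ and $\mathcal K$ gives a solution for $A$ in $O(N)$ operations.

Let $\nu=1/(2\mathscr C(A))$, and note that $\lambda_{\min}$ is $\sqrt2$-Lipschitz. If $\overline v_A>0$, then $\mathcal K$ contains the ball of radius $\nu$ about $By$ for some unit vector $y$. This gives the first line below, and the second follows directly from the Lipschitz bound:

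$$\begin{aligned}\overline v_A>0&\ \Longrightarrow\ \|B^{\mathsf T}x\|\ge\nu\|x\|\ \text{ for all }x\in\mathcal K,\\ \overline v_A<0&\ \Longrightarrow\ \operatorname{dist}(By,\mathcal K)\ge\nu\|y\|\ \text{ for all }y.\end{aligned}\tag{2.1}$$

For $x\in\operatorname{int}\mathcal K$ let $x^{-1}$ be the gradient of $\sum_j\ln(2a_jw_j-\|z_j\|^2)$. An orthogonal symmetry of the cone brings each block of $x$ to the form $(a,0,w)$, whose inverse is $(1/a,0,1/w)$. Hence

$$x\cdot x^{-1}=2r,\qquad \operatorname{dist}(x,\partial\mathcal K)\ge\frac1{\|x^{-1}\|},\qquad \operatorname{dist}(x^{-1},\partial\mathcal K)\ge\frac1{\|x\|}.\tag{2.2}$$

Let $M$ be symmetric and positive definite. Its *center* is the unique $x\in\operatorname{int}\mathcal K$ with

$$Mx=x^{-1},\tag{2.3}$$

that is, the minimizer of $\frac12x\cdot Mx-\sum_j\ln(2a_jw_j-\|z_j\|^2)$. A *near center* is a point $x\in\operatorname{int}\mathcal K$ with $Mx-\frac12x^{-1}\in\mathcal K$ and $x\cdot Mx\le4r$.

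PROPOSITION 2.1. *Let $0<\varepsilon\le\nu^3/(20rN)$, and let $x$ be a near center of $M=BB^{\mathsf T}+\varepsilon I$. If $\overline v_A>0$, then $y=B^{\mathsf T}x$ is a solution for $B$. If $\overline v_A<0$, then the orthogonal projection of $x$ on $\ker B^{\mathsf T}$ is a solution for $B$.*

*Proof.* Put $s=Mx$ and $y=B^{\mathsf T}x$. Then $By=s-\varepsilon x$ and $\|y\|^2+\varepsilon\|x\|^2\le4r$.

*Case* 1: $\overline v_A>0$. By (2.1), $\|x\|^2\le4r/\nu^2$. By (2.2), $\operatorname{dist}(s,\partial\mathcal K)\ge1/(2\|x\|)>\varepsilon\|x\|$. So $By\in\operatorname{int}\mathcal K$.

*Case* 2: $\overline v_A<0$. By (2.1), $\nu\|y\|\le\varepsilon\|x\|\le2\sqrt{r\varepsilon}$. Therefore $\|s\|\le4N\sqrt{r\varepsilon}/\nu$. The vectors $2s\pm x^{-1}$ lie in $\mathcal K$, so their inner product is nonnegative and $\|x^{-1}\|\le2\|s\|$. Thus

$$\operatorname{dist}(x,\partial\mathcal K)\ge\frac{\nu}{8N\sqrt{r\varepsilon}}>\frac{2\sqrt{r\varepsilon}}{\nu^2}\ge\frac{\|y\|}\nu .$$

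By (2.1), $B$ is injective with least singular value at least $\nu$. So the projection moves $x$ by at most $\|y\|/\nu$. ∎

### 2.2. A monotone map.

From now on, $M$ is a symmetric $n\times n$ matrix and $L$ is an integer such that

$$2^{-L}I\preceq M\preceq2^LI,\qquad L\ge n.\tag{2.4}$$

Consider a pair $(x,s)\in\mathbb R^{2n}$, with blocks $x_j=(a_j,z_j,w_j)$ and $s_j=(v_j,z_j',b_j)$. For $\zeta=(\zeta_j)\in\prod_j\mathbb R^{n_j-2}$, define the *coordinates of the pair at $\zeta$* to be $\theta=(a,b)$, $p$, $q$, and $g=(g^a,g^b)$, where

$$\begin{aligned}p_j&=z_j-a_j\zeta_j,&\qquad g_j^a&=v_j+\zeta_j\cdot z_j'+\tfrac12b_j\|\zeta_j\|^2,\\ q_j&=z_j'+b_j\zeta_j,& g_j^b&=w_j-\zeta_j\cdot z_j+\tfrac12a_j\|\zeta_j\|^2.\end{aligned}$$

For fixed $\zeta$ this is an invertible linear change of variables. Expanding gives

$$x\cdot s=\Phi(\theta,p,q,g):=\theta\cdot g+p\cdot q.\tag{2.5}$$

In particular, $\Phi\ge0$ on all pairs $(x,Mx)$.

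Call a pair *aligned at $\zeta$* if $p=q=0$. In that case

$$x_j=a_j\big(1,\zeta_j,\tfrac12\|\zeta_j\|^2\big)+g_j^b(0,0,1),\qquad s_j=b_j\big(\tfrac12\|\zeta_j\|^2,-\zeta_j,1\big)+g_j^a(1,0,0).\tag{2.6}$$

The coordinates of the same pair at $\zeta-\xi$ are

$$\theta,\qquad (a_j\xi_j)_j,\qquad(-b_j\xi_j)_j,\qquad g+\big(\tfrac12b_j\|\xi_j\|^2,\ \tfrac12a_j\|\xi_j\|^2\big)_j.\tag{2.7}$$

Below, $\mathbf 1$ is the all-ones vector in $\mathbb R^{2r}$, and quotients of vectors are taken componentwise.

LEMMA 2.2. *For each $\theta\in\mathbb R^{2r}_{++}$ there is exactly one aligned pair $(x,Mx)$ with this value of $\theta$. Denote its data by $x(\theta)$, $\zeta(\theta)$, and $G(\theta):=g$. They can be computed in $O(n^3)$ operations, and they have the following properties.*

(i) *For $\theta=(a,b)$ and $\theta'=(a',b')$,*

$$(\theta-\theta')\cdot(G(\theta)-G(\theta'))\ge\tfrac12\sum_j(a_jb_j'+a_j'b_j)\|\zeta_j(\theta)-\zeta_j(\theta')\|^2 .$$

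(ii) *On $[\frac12,2]^{2r}$, the norm and the Lipschitz constant of $G$ are $2^{O(L)}$.*

(iii) *If $\frac12\le\theta_iG_i(\theta)\le2$ for all $i$, then $x(\theta)$ is a near center.*

(iv) *The center of $M$ is $x(\theta^*)$ for a vector $\theta^*=\theta^*(M)\in[2^{-L},2^L]^{2r}$ with $G(\theta^*)=\mathbf 1/\theta^*$.*

*Proof.* We prescribe $\theta$ and require $b_jz_j+a_jz_j'=0$ for all $j$, where $a_j,b_j$ are the prescribed values. These are $n$ linear equations for $x$. Suppose their matrix sends a unit vector $x$ to $e$, and let $e_j=b_jz_j+a_jz_j'$ be the corresponding part of $e$. Then $z_j\cdot z_j'\le z_j\cdot e_j/a_j$, and each other term of $x\cdot Mx$ has a component of $e$ as a factor. Hence

$$2^{-L}\le x\cdot Mx\le2^{O(L)}\big(1+\max_j a_j^{-1}\big)\|e\|.$$

So the matrix is invertible, and on $[\frac12,2]^{2r}$ its inverse has norm $2^{O(L)}$. Differentiating the system gives (ii).

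For (i), write both pairs in the coordinates at $\zeta(\theta)$ by (2.7), with $\xi=\zeta(\theta')-\zeta(\theta)$. On their difference, $\Phi\ge0$ reads

$$(\theta'-\theta)\cdot(G(\theta')-G(\theta))+\sum_j\Big(\tfrac12(a_j'-a_j)b_j'+\tfrac12(b_j'-b_j)a_j'-a_j'b_j'\Big)\|\xi_j\|^2\ge0,$$

which is (i).

Next, $\operatorname{int}\mathcal K$ consists of the points $x$ of the form (2.6) with $a_j,g_j^b>0$. For these,

$$x_j^{-1}=\frac1{g_j^b}\big(\tfrac12\|\zeta_j\|^2,-\zeta_j,1\big)+\frac1{a_j}(1,0,0).$$

Comparison with (2.6), together with (2.5), proves (iii). It also shows that the center gives an aligned pair with $g=\mathbf 1/\theta$. At the center $x\cdot Mx=2r$, so $\|x\|$ and $\|x^{-1}\|$ are at most $(2r2^L)^{1/2}\le2^L$. The bounds on $\theta^*$ follow from this and (2.2). ∎

We now introduce the weights. Given $\alpha=(\alpha^a,\alpha^b)\in\mathbb R^{2r}_{++}$, let $D_\alpha$ be the diagonal automorphism of $\mathcal K$ that acts on block $j$ by

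$$(a,z,w)\mapsto\Big(\alpha_j^aa,\ \sqrt{\alpha_j^a/\alpha_j^b}\;z,\ w/\alpha_j^b\Big).$$

Since $(D_\alpha x)^{-1}=D_\alpha^{-1}x^{-1}$, the map $D_\alpha$ sends the center and the near centers of $D_\alpha MD_\alpha$ to those of $M$. It follows that

$$\theta^*(D_\alpha MD_\alpha)=\theta^*(M)/\alpha.\tag{2.8}$$

### 2.3. An example.

The following family proves Theorem 1.1(ii).

*Example* 1. For $0<\epsilon<1$ let $K=\mathcal Q^3\times\mathcal Q^3$ and

$$Ay=\big((y_2,y_1,y_1),\ (2(1+\epsilon)y_1,y_2,y_2)\big).$$

The solutions of (1.1) are the vectors with $y_1>0$ and $\sqrt2<y_2/y_1<\sqrt2(1+\epsilon)$. The point $(1,\sqrt2(1+\epsilon/2))$ shows that $\overline v_A=\Omega(\epsilon)$. The inequality $\sqrt2\lambda_{\min}(A_1y)+\lambda_{\min}(A_2y)\le2\epsilon|y_1|$ shows that $\overline v_A=O(\epsilon)$. So $\mathscr C(A)=\Theta(1/\epsilon)$.

Suppose a program of length $T$ computes a solution. Tracking numerators and denominators gives $y_2/y_1=\varphi(\epsilon)/\psi(\epsilon)$, where $\varphi,\psi$ are integer polynomials whose coefficient vectors have $1$-norm at most $H=2^{2^{O(T+1)}}$. Cancel common powers of the variable, so that $\varphi(0)$ and $\psi(0)$ are not both zero. Then $\varphi(0)^2-2\psi(0)^2$ is a nonzero integer, and so

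$$1-3H^2\epsilon\le|\varphi(\epsilon)^2-2\psi(\epsilon)^2|\le6\epsilon\,\psi(\epsilon)^2\le6H^2\epsilon .$$

Hence $H^2\ge1/(9\epsilon)$, and $T=\Omega(\log\log(1/\epsilon))$ as $\epsilon\to0$.

## 3. Proof of the main results.

Sections 3.1–3.3 treat a matrix $M$ satisfying (2.4), with the weights fixed at $\mathbf 1$. Section 3.4 chooses the weights, and section 3.5 deals with integer data. Throughout,

$$\eta=10^{-3},\qquad\gamma=\eta/20,\qquad\mathbb B=\{\theta:\|\theta-\mathbf 1\|\le\eta\}.$$

### 3.1. A path and its Newton map.

For $t>0$ put

$$H_t(\theta)=G(\theta)-\mathbf 1+t(\theta-\mathbf 1).$$

LEMMA 3.1. *There is $t^\circ\ge4$ such that, for every $t\ge t^\circ$, the map $H_t$ has a unique zero $\theta_t$ in $\mathbb B$. Put $\zeta_t=\zeta(\theta_t)$ and $R(t)=\|\theta_t-\mathbf 1\|$. Then $t^\circ=4$ or $R(t^\circ)=\eta$, and the following hold.*

(i) *If $t\ge t'\ge t^\circ$, then $R(t)\le R(t')\le(t/t')R(t)$ and $\|\zeta_t-\zeta_{t'}\|\le2\eta\sqrt t$.*

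(ii) *If $t\ge4$, $\|\theta-\mathbf 1\|\le\eta/2$, and $\|H_t(\theta)\|<\eta t/2$, then $t\ge t^\circ$ and*

$$\|\theta-\theta_t\|\le\frac{\|H_t(\theta)\|}t,\qquad\|\zeta(\theta)-\zeta_t\|\le\frac{2\|H_t(\theta)\|}{\sqrt t}.$$

*Proof.* Let $\mathbf 1+\delta$ and $\mathbf 1+\delta'$ be zeros in $\mathbb B$ of $H_t$ and $H_{t'}$, where $t\ge t'$. Put $R=\|\delta\|$ and $R'=\|\delta'\|$. By Lemma 2.2(i),

$$\tfrac12\|\zeta(\mathbf 1+\delta)-\zeta(\mathbf 1+\delta')\|^2\le(\delta-\delta')\cdot(t'\delta'-t\delta)\le(R'-R)(tR-t'R').$$

This gives uniqueness when $t=t'$. It also forces $R\le R'\le(t/t')R$, and then the right-hand side is at most $t\eta^2$. So the inequalities of (i) hold for any two zeros. If $R=R'>0$, the display forces $\delta=\delta'$, and hence $t=t'$.

Since $H_t$ is continuous, for each $t$ there is $\theta^t\in\mathbb B$ with $H_t(\theta^t)\cdot(\theta-\theta^t)\ge0$ for all $\theta\in\mathbb B$. The normal cone of $\mathbb B$ is radial. Thus $\theta^t$ is a zero of $H_{\hat t}$ for some $\hat t\ge t$, with $\hat t=t$ unless $\theta^t\in\partial\mathbb B$. Let $t^\circ$ be the value of $\hat t$ for $t=4$. By the first paragraph, a zero with parameter greater than $t^\circ$ cannot lie on $\partial\mathbb B$. So $\theta^t$ is a zero of $H_t$ for all $t>t^\circ$.

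For (ii), Lemma 2.2(i) gives

$$t\|\theta-\theta^t\|^2+\tfrac12\|\zeta(\theta)-\zeta(\theta^t)\|^2\le(H_t(\theta)-H_t(\theta^t))\cdot(\theta-\theta^t)\le\|H_t(\theta)\|\,\|\theta-\theta^t\|.$$

This yields both bounds with $\theta^t$ in place of $\theta_t$. In particular $\theta^t$ is interior to $\mathbb B$, so it is a zero of $H_t$. If $t<t^\circ$, then $t^\circ>4$ and $\|\theta^t-\mathbf 1\|\ge R(t^\circ)=\eta$, a contradiction. ∎

Write $P_t=(\theta_t,\zeta_t)$, and define

$$d_t\big((\theta,\zeta),(\theta',\zeta')\big)^2=\|\theta-\theta'\|^2+\|\zeta-\zeta'\|^2/t .$$

By Lemma 3.1(i),

$$d_{t/4}(P_t,P_{t/4})\le6\eta\qquad\text{whenever }t/4\ge t^\circ.\tag{3.1}$$

We next define the Newton map $\mathcal N_t$. Given $\bar P=(\bar\theta,\bar\zeta)$ with $\bar\theta=(\bar a,\bar b)>0$, find the pair $(x,Mx)$ whose coordinates at $\bar\zeta$ satisfy

$$g-\mathbf 1+t(\theta-\mathbf 1)=0,\qquad\bar b_jp_j+\bar a_jq_j=0\quad(j=1,\dots,r),\tag{3.2}$$

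and set $\mathcal N_t(\bar P)=\big(\theta,(\bar\zeta_j+p_j/\bar a_j)_j\big)$. The system (3.2) has $n$ linear equations. It is nonsingular, because by (2.5) a solution of the homogeneous system has $x\cdot Mx\le0$. So one step costs $O(n^3)$ operations.

The region of quadratic convergence has a radius that does not depend on $M$ or $t$.

LEMMA 3.2. *If $t\ge t^\circ$ and $d=d_t(\bar P,P_t)\le1/20$, then $d_t(\mathcal N_t(\bar P),P_t)\le10d^2$.*

*Proof.* Write $\theta_t=(a,b)$, $\xi=\zeta_t-\bar\zeta$, and $\mathcal N_t(\bar P)-P_t=(\Delta,f)$. All entries of $\bar\theta$ and $\theta_t$ lie in $[\frac12,2]$. Subtract the aligned pair of $\theta_t$ from the pair in (3.2). By (2.7), the difference has the following coordinates at $\bar\zeta$:

$$\Delta,\qquad(\bar a_jf_j+e_j')_j,\qquad(-\bar b_jf_j-e_j'')_j,\qquad-t\Delta-e.$$

Here $e_j'=(\bar a_j-a_j)\xi_j$, $e_j''=(\bar b_j-b_j)\xi_j$, and $e=(\frac12b_j\|\xi_j\|^2,\frac12a_j\|\xi_j\|^2)_j$. Thus $\|e'\|,\|e''\|\le\frac12d^2\sqrt t$ and $\|e\|\le\sqrt2\,d^2t$. The inequality $\Phi\ge0$ gives

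$$t\|\Delta\|^2+\tfrac14\|f\|^2\le\sqrt2\,d^2t\|\Delta\|+2d^2\sqrt t\,\|f\|+\tfrac14d^4t .$$

Therefore $D=d_t(\mathcal N_t(\bar P),P_t)$ satisfies $D^2\le4\sqrt6\,d^2D+d^4$. Hence $D\le(2\sqrt6+5)d^2\le10d^2$. ∎

### 3.2. Long steps.

From now on write $t=4^\tau$, $t'=4^{\tau'}$, and $t^\circ=4^{\tau^\circ}$. By (3.1) we can decrease $\tau$ by one in each step, which would lead to $O(L)$ steps. The next proposition is the source of the double logarithm.

PROPOSITION 3.3. *There is a set $Z$ of at most $2n+1$ real numbers, with $\tau^\circ\in Z$, that has the following property. If $\tau\ge\tau^\circ$, $0<h\le\operatorname{dist}(\tau,Z)$, and $\tau-h/4\le\tau'\le\tau$, then*

$$d_{t'}(P_t,P_{t'})=O(n2^{-h/2}).$$

*Proof.* Let $\mathcal L\subseteq\mathbb R^{2n}$ be the $n$-dimensional space of all pairs $(x,Mx)$, written in the coordinates at $\zeta_{t^\circ}$. Assign degree $0$ to the coordinates $\theta$, degree $1$ to $p$ and $q$, and degree $2$ to $g$. For real $\sigma$, obtain $\mathcal L_\sigma$ from $\mathcal L$ by dividing each coordinate of degree $k$ by $2^{k\sigma}$. Both terms of $\Phi$ have total degree $2$, so $\Phi\ge0$ on $\mathcal L_\sigma$. Since $\Phi(u+e)\le\Phi(u)+\|u\|\|e\|+\frac12\|e\|^2$, it follows that

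$$\Phi(u)\le-\tfrac14\|u\|^2\quad\Longrightarrow\quad\|u\|\le5\operatorname{dist}(u,\mathcal L_\sigma).\tag{3.3}$$

*Step* 1: *the set $Z$.* Fix a basis matrix of $\mathcal L$. For a set $I$ of $n$ coordinates, let $\mu_I$ be the absolute value of the corresponding minor, and let $\deg I\in\{0,\dots,2n\}$ be the sum of their degrees. The corresponding minor for $\mathcal L_\sigma$ has absolute value $\mu_I2^{-\sigma\deg I}$. The convex piecewise linear function

$$\sigma\mapsto\max_{I:\,\mu_I\ne0}(\log\mu_I-\sigma\deg I)$$

has at most $2n$ breakpoints. Let $Z$ consist of these and $\tau^\circ$.

*Step* 2: *away from $Z$, the space nearly splits by degree.* A single set $I$ attains the maximum throughout $[\tau-h,\tau+h]$. For $\sigma$ in this interval, $\mathcal L_\sigma$ is the graph of an $n\times n$ matrix $W(\sigma)$ over the coordinates in $I$. By Cramer's rule, $|W_{ik}(\sigma)|\le1$ on the whole interval. Also,

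$$W_{ik}(\sigma)=W_{ik}(\tau)\,2^{(\deg k-\deg i)(\sigma-\tau)}.$$

So an entry with $\deg i=\deg k$ is constant. An entry with $\deg i\ne\deg k$ has absolute value at most $2^{-3h/4}$ on $J=[\tau-h/4,\tau]$.

Replace the entries of the second kind by zero, and call the resulting matrix $W^0$. Put $\omega=n2^{-3h/4}$, so that $\|W(\sigma)-W^0\|\le\omega$ on $J$. The graph of $W^0$ contains the three homogeneous parts of each of its vectors. Passing from $\mathcal L_\sigma$ to this graph, and from there to $\mathcal L_\tau$, we obtain

$$\sigma\in J,\ u\in\mathcal L_\sigma\quad\Longrightarrow\quad\text{each homogeneous part of }u\text{ is within }2\omega\|u\|\text{ of }\mathcal L_\tau.\tag{3.4}$$

*Step* 3: *the path is nearly stationary.* Let $\sigma\in J$ and $t_1=4^\sigma$. Put $\theta_{t_1}=(a,b)$ and $\xi=(\zeta_{t_1}-\zeta_{t^\circ})/\sqrt{t_1}$. By Lemma 3.1(i), $\|\xi\|\le2\eta$. The difference of the aligned pairs of $\theta_{t_1}$ and $\theta_{t^\circ}$ gives a vector $u\in\mathcal L_\sigma$. By (2.7) and the equation of the path, its homogeneous parts are

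$$u^0=\theta_{t_1}-\theta_{t^\circ},\qquad u^1=(a_j\xi_j,-b_j\xi_j)_j,\qquad u^2=-(\theta_{t_1}-\mathbf 1)+\frac{t^\circ}{t_1}(\theta_{t^\circ}-\mathbf 1)+e,$$

where $\|e\|\le\|\xi\|^2$. In particular $\|u\|\le1$.

Since $\theta_{t_1}\in\mathbb B$, we have $\Phi(u^1)=-\sum_ja_jb_j\|\xi_j\|^2\le-\frac14\|u^1\|^2$. By (3.3) and (3.4), $\|\xi\|=O(\omega)$. Applying this with $t_1=t$ and with $t_1=t'$ gives

$$\|\zeta_t-\zeta_{t'}\|/\sqrt{t'}=O(2^{h/4}\omega)=O(n2^{-h/2}).$$

Next, $\tau-h\ge\tau^\circ$, so $t^\circ/t_1\le4^{-3h/4}\le\omega$. Hence $u^2=-(\theta_{t_1}-\mathbf 1)+O(\omega)$. Subtract the values of $u^0+u^2$ for $t_1=t$ and $t_1=t'$, and put $\Delta=\theta_t-\theta_{t'}$. By (3.4), the vector $(\Delta,0,0,-\Delta)$ is within $O(\omega)$ of $\mathcal L_\tau$. It satisfies the hypothesis of (3.3), so $\|\Delta\|=O(\omega)$. ∎

Fix $h_0=O(\log n)$, with $h_0\ge4$, such that the bound in Proposition 3.3 is at most $\eta2^{-h/4}$ for all $h\ge h_0$.

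LEMMA 3.4. *Let $Z'$ be a set of $O(n)$ real numbers that meets $[1,\tau_0]$, where $\tau_0=O(L)$. Let $\tau_0>\tau_1>\cdots\ge1$ be integers, and put $h^{(k)}=\operatorname{dist}(\tau_k,Z')$. If $\tau_k-\tau_{k+1}\ge h^{(k)}/8$ whenever $h^{(k)}\ge h_0$, then the sequence has $O(n\log L)$ terms.*

*Proof.* There are $O(nh_0)$ terms with $h^{(k)}<h_0$. The terms with $2^ih_0\le h^{(k)}<2^{i+1}h_0$ lie in $O(n)$ intervals of length $2^ih_0$ and are at least $2^ih_0/8$ apart. So there are $O(n)$ of them. Only $O(\log L)$ values of $i$ occur. ∎

### 3.3. Following the path.

PROPOSITION 3.5. *There is a deterministic algorithm that, given $M$ and $L$ satisfying (2.4), performs $O(n^4\log^3L)$ arithmetic operations and comparisons and returns either a near center of $M$ or a vector $c\ne0$ with*

$$c\cdot(\theta^*-\mathbf 1)\ge\gamma\|c\|.\tag{3.5}$$

*Proof.* A *trial at $t$ from $P$* applies $\mathcal N_t$ to $P$ a total of $\log L+O(1)$ times. It fails if the $\theta$-part leaves $[\frac12,2]^{2r}$. It *succeeds* if the final $\theta$ satisfies

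$$\|\theta-\mathbf 1\|\le\eta/2,\qquad\|H_t(\theta)\|\le\eta/100,\tag{3.6}$$

and it then returns $(\theta,\zeta(\theta))$. We use only values $4\le t\le2^{O(L)}$. Trials have two properties.

(a) If $t\ge t^\circ$, $R(t)\le\eta/3$, and $d_t(P,P_t)\le1/20$, the trial succeeds. Indeed, by Lemma 3.2 the error after $k$ steps is at most $2^{-2^k}$, and by Lemma 2.2(ii) the map $H_t$ is $2^{O(L)}$-Lipschitz.

(b) If the trial succeeds, then $t\ge t^\circ$, $\|\theta-\theta_t\|\le\eta/(100t)$, and the returned point $P'$ satisfies $d_{t'}(P',P_t)\le\eta/100$ for every $t'\ge4$. This follows from Lemma 3.1(ii).

*The algorithm.* By Lemma 2.2(ii) we can fix a power of two $\tau_0=O(L)$ such that $t_0=4^{\tau_0}$ satisfies $\|G(\mathbf 1)-\mathbf 1\|\le\eta t_0/3$. By Lemma 3.1(ii) and (a), the trial at $t_0$ from $(\mathbf 1,\zeta(\mathbf 1))$ succeeds. Suppose now that the current point $(\theta,\zeta(\theta))$ came from a successful trial at $t=4^\tau$.

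1. If $\tau=1$, return $x(\theta)$.
2. Otherwise, if $\|\theta-\mathbf 1\|\ge\eta/13$, return $c=\mathbf 1/\theta-G(\theta)$.
3. Otherwise, run a trial from the current point at $4^{\tau-2^i}$ for each $i\ge0$ with $2^i\le\tau-1$. Move to the result of the successful trial with the largest $i$, and repeat.

*The output is correct.* In case 1, (3.6) gives $\theta_iG_i(\theta)\in[\frac12,2]$, so Lemma 2.2(iii) applies. In case 2, Lemma 2.2(i) and (iv) give

$$c\cdot(\theta^*-\theta)=(G(\theta^*)-G(\theta))\cdot(\theta^*-\theta)+(\mathbf 1/\theta-\mathbf 1/\theta^*)\cdot(\theta^*-\theta)\ge0 .$$

Put $\delta=\theta-\mathbf 1$. Then $c=t\delta-\delta/\theta-H_t(\theta)$, so $\|c-t\delta\|\le2\|\delta\|$. Since $t\ge16$, we have $c\ne0$ and

$$c\cdot\delta\ge\frac{t-2}{t+2}\|c\|\,\|\delta\|\ge\gamma\|c\|.$$

Adding the two displayed inequalities proves (3.5).

*The number of iterations.* In case 3, property (b) gives $R(t)<\eta/12$. If $t^\circ>t/4$, then $t^\circ>4$ and $\eta=R(t^\circ)\le4R(t)$, which is false. So $t/4\ge t^\circ$ and $R(t/4)\le\eta/3$. By (3.1), (a), and (b), the trial with $i=0$ succeeds.

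Let $\tau^\sharp=\inf\{\sigma\ge\tau^\circ:R(4^\sigma)\le\eta/3\}$ and $Z'=Z\cup\{\tau^\sharp\}$. In case 3 we have $\tau\ge\tau^\sharp$. Suppose $h=\operatorname{dist}(\tau,Z')\ge h_0$, and take $i$ with $h/8<2^i\le h/4$. Then $\tau-2^i>\tau^\sharp$, so this trial succeeds by Proposition 3.3, (a), and (b).

Lemma 3.4 now bounds the number of iterations by $O(n\log L)$. Each has $O(\log L)$ trials, and each trial costs $O(n^3\log L)$ operations. ∎

A straight-line program may have the step lengths built in, and it need not reach full accuracy at intermediate points. This saves two factors of $\log L$.

PROPOSITION 3.6. *If $M$ satisfies (2.4) and $\|\theta^*-\mathbf 1\|<\gamma$, then some straight-line program on $M$ of length $O(n^4\log n\log L)$ computes a near center.*

*Proof.* Inequality (3.5) is impossible, so the preceding algorithm reaches $\tau=1$. Hence $t^\circ=4$.

For the current integer $\tau$ put $h=\operatorname{dist}(\tau,Z)$. We maintain a point $P$ with

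$$d_t(P,P_t)\le\eta2^{-h/2}.\tag{3.7}$$

At $\tau_0$ we have $h=O(L)$, so $O(\log L)$ Newton steps from $(\mathbf 1,\zeta(\mathbf 1))$ establish (3.7). While $\tau>1$, proceed as follows, writing $h'=\operatorname{dist}(\tau',Z)$.

*Case* 1: $h<h_0$. Put $\tau'=\tau-1$. By (3.1), $d_{t'}(P,P_{t'})\le8\eta$. Since $h'\le h_0+1$, we restore (3.7) with $O(\log h_0)$ Newton steps.

*Case* 2: $h\ge h_0$. Put $\tau'=\tau-2^i$, where $h/8<2^i\le h/4$. By Proposition 3.3,

$$d_{t'}(P,P_{t'})\le2^{h/4}\eta2^{-h/2}+\eta2^{-h/4}=2\eta2^{-h/4}.$$

Two Newton steps reduce this to at most $\eta2^{-h}$. Since $h'\le5h/4$, this restores (3.7).

By Lemma 3.4 we reach $\tau=1$ in $O(n\log L)$ iterations. Once the numbers $4^{2^i}$ have been computed by squaring, each update of $t$ costs one division. Finally, $O(\log L)$ Newton steps at $t=4$ give $\|\theta-\mathbf 1\|\le2\eta$ and $\|H_4(\theta)\|\le\eta$. By Lemma 2.2(iii), $x(\theta)$ is a near center. The pivots used to solve the linear systems are part of the program. ∎

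### 3.4. Choosing the weights.

Let $L\ge2N$ be a power of two and $M=BB^{\mathsf T}+2^{-L}I$. Then (2.4) holds. Proposition 2.1 applies as soon as

$$2^{-L}\le\nu^3/(20rN),\tag{3.8}$$

and the least such $L$ has $\log L=O(\log N+\ell(A))$.

Put $\beta=\gamma/(10r)$, and let $k$ be the least integer with $(1+2^{-k})^2\le1+\beta$. Define the grid

$$\Gamma=\{(\mu2^{e-k})^2:\mu,e\in\mathbb Z,\ 2^k\le\mu<2^{k+1},\ |e|\le L\}.$$

It has $O(rL)$ elements. Each element, and its square root, can be computed from $1$ in $O(\log L)$ operations. For every $\theta$ in the convex hull of $\Gamma^{2r}$ there is $\alpha\in\Gamma^{2r}$ with $|\theta_i-\alpha_i|\le\beta\alpha_i$ for all $i$. We call such an $\alpha$ a *rounding* of $\theta$.

Let $\alpha^*$ be a rounding of $\theta^*=\theta^*(M)$, which exists by Lemma 2.2(iv). For every $\alpha\in\Gamma^{2r}$, the matrix $D_\alpha MD_\alpha$ satisfies (2.4) with $9L$ in place of $L$.

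*Proof of Theorem* 1.1. Part (ii) is Example 1. For (i), take the least $L$ satisfying (3.8). By (2.8),

$$\|\theta^*(D_{\alpha^*}MD_{\alpha^*})-\mathbf 1\|\le\beta\sqrt{2r}<\gamma .$$

Proposition 3.6 gives a near center of $D_{\alpha^*}MD_{\alpha^*}$, and hence one of $M$. Proposition 2.1 converts it into a solution. The total length is $O(N^4\log N\log L)=O(N^5\ell(A))$. ∎

*Proof of Theorem* 1.2. We first fix $L$ and find a near center of $M$. We maintain a set $S\subseteq\Gamma^{2r}$ that contains $\alpha^*$ and is described by a list of inequalities. Initially $S=\Gamma^{2r}$.

*One round.* Choose $\alpha\in\Gamma^{2r}$ as explained below, and apply Proposition 3.5 to $D_\alpha MD_\alpha$. If it returns a near center, we are done. Otherwise scale $c$ so that $\|c\|_\infty=1$. By (2.8),

$$c\cdot(\theta^*/\alpha-\mathbf 1)\ge\gamma .$$

By binary search, find $\tilde c$ in $E=(\beta\mathbb Z\cap[-2,2])^{2r}$ with $c_i+\beta\le\tilde c_i\le c_i+2\beta$. Then $\tilde c_i\alpha_i^*\ge c_i\theta_i^*$ for all $i$, and therefore

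$$\tilde c\cdot(\alpha^*/\alpha-\mathbf 1)\ge\gamma-4r\beta>\gamma/2 .$$

So we may delete from $S$ the set

$$S(\alpha,\tilde c)=\{\alpha'\in S:\tilde c\cdot(\alpha'/\alpha-\mathbf 1)\le\gamma/2\}.$$

The new inequality is described by $O(r\log L)$ bits.

*The choice of $\alpha$.* By the centerpoint theorem [11, Thm. 1.4.2], there is a point $\theta\in\operatorname{conv}S$ such that every closed halfspace containing $\theta$ contains at least $|S|/(2r+1)$ points of $S$. If $\alpha$ is a rounding of $\theta$, then $\tilde c\cdot(\theta/\alpha-\mathbf 1)\le4r\beta\le\gamma/2$ for every $\tilde c\in E$. Hence

$$|S(\alpha,\tilde c)|\ge\frac{|S|}{2r+1}\qquad\text{for all }\tilde c\in E.\tag{3.9}$$

Finding such an $\alpha$ is a Boolean problem. After denominators are cleared, each inequality in the list asks for the sign at $2$ of a sparse integer polynomial with exponents written in binary. This sign is computable in polynomial time [5]. Stockmeyer's theorem [18] states that the number of witnesses of a polynomial-time predicate can be estimated within a factor $2$ in deterministic polynomial time with a $\Sigma_2^{\mathrm p}$ oracle.

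So an oracle in the polynomial hierarchy lets us find, by prefix search, an $\alpha$ for which the estimates satisfy (3.9) with the right-hand side divided by $4$. The true cardinalities then satisfy it with the right-hand side divided by $16$. Since $S$ never becomes empty, the number of rounds is

$$O(r\log|\Gamma^{2r}|)=O(r^2\log L).$$

These rounds use $O(N^6\log^4L)$ operations on real numbers.

*The choice of $L$.* Start with the least power of two $L\ge2N$. Compute a near center and test both candidates of Proposition 2.1. If neither is a solution, replace $L$ by $L^2$ and repeat. This stops at the latest when (3.8) holds. The total number of operations on real numbers is $O(N^6(\log N+\ell(A))^4)=O(N^7\ell(A)^4)$. ∎

### 3.5. Integer data.

We use the following consequence of the degree and bit-size bounds for quantifier elimination [3, Thm. 14.16]. Suppose a nonzero real number is defined by a first-order formula of size $T$, with integer coefficients, bounded degree, and a bounded number of quantifier alternations. Then the number and its inverse have absolute value at most $2^{2^{T^{O(1)}}}$. Note that $2^{\pm2^k}$ is defined by an existential formula of size polynomial in $k$, through repeated squaring.

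*Proof of Theorem* 1.3. Consider an instance $f+Fy\in K$ of size $T$. Applying the bound to the least norm of a feasible point, we can fix $\varrho=2^{2^k}$, with $k=T^{O(1)}$, such that a feasible instance has a feasible point of norm less than $\varrho$.

If the instance is infeasible, then $\max_{\|y\|\le\varrho}\min_j\lambda_{\min}(f_j+F_jy)$ is negative. Applying the bound again, we can fix $\delta=2^{-2^{k'}}$, with $k'=T^{O(1)}$, such that this number is then less than $-\delta$.

Let $e\in K$ have all blocks equal to $(1,0,\dots,0)$. Let $A$ be the matrix of the homogeneous system

$$y_0(f+\delta e)+Fy\in K,\qquad\|y\|\le\varrho y_0$$

in the unknowns $(y_0,y)$. Its blocks are nonzero, because $f$ is integral and $0<\delta<1$. If the instance is feasible, this system is strictly feasible, so $\overline v_A>0$. If not, the system has only the zero solution, so $\overline v_A<0$. A third application of the bound, to $\overline v_A$, gives $\ell(A)=T^{O(1)}$.

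The entries of $A$ are computed from $1$ by programs of length $T^{O(1)}$. By Theorem 1.1, a program of length $T^{O(1)}$ computes from $1$ a solution of (1.1) if the instance is feasible, and a solution of (1.2) if it is not. A nondeterministic machine guesses this program and keeps numerators and denominators separately. With the PosSLP oracle it checks that no divisor vanishes and that the output solves the claimed system. Since (1.1) and (1.2) exclude each other, the first assertion follows.

PosSLP reduces to its complement, since an integer $z$ is positive exactly when $1-z$ is not. So if PosSLP is in NP, it is in $\mathrm{NP}\cap\mathrm{coNP}$. Then $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$, and SOCF is in NP.

For the converse we recall the idea of the reduction in [20], to make clear that second-order cones suffice. The identities $2uv=(u+v)^2-u^2-v^2$ and $(u-v)^2=2u^2+2v^2-(u+v)^2$ let us write the output of an integer program as $U-V$. Here $U$ and $V$ are computed from $0$ and $1$ by addition, halving, and squaring, with a constant-factor increase in length.

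Relax each assignment "$=$" to "$\ge$". By monotonicity, $U$ and $V$ become the attained minima of two strictly feasible second-order cone programs. The conic dual of the program for $V$ therefore attains the maximum $V$. Thus $U\le V$ if and only if some primal feasible point for $U$ has objective value at most that of some dual feasible point for $V$. This is an instance of SOCF, so PosSLP reduces to SOCF. ∎
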